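# Variational inequalities in small balls via the contraction principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ricceri's theorem on variational inequalities in small balls, in the following stronger form. Let $B$ be the closed ball of radius $r$ about the origin of a real Hilbert space, and let $\Phi:B\to H$ be $\theta$-Lipschitzian, with $\|\Phi(0)\|>3\theta r$. Then exactly one point $x^*$ of norm $r$ makes both $\langle\Phi(x^*),x^*-y\rangle$ and $\langle\Phi(y),x^*-y\rangle$ negative for every $y\in B\setminus\{x^*\}$. The proof rests on one elementary inequality and the Banach contraction principle. The constant $3$ cannot be lowered.

## 1. INTRODUCTION

Throughout, $H$ denotes a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$. We write $B_r$ for the closed ball, and $S_r$ for the sphere, of centre $0$ and radius $r>0$.

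A map $\Phi:B_r\to H$ gives rise to two variational inequalities in the unknown $x^*\in B_r$: that of Stampacchia,
$$\langle\Phi(x^*),x^*-y\rangle\le 0\quad\text{for all } y\in B_r,$$
and that of Minty,
$$\langle\Phi(y),x^*-y\rangle\le 0\quad\text{for all } y\in B_r.$$
For continuous $\Phi$, the first is always solvable in finite dimension ([4]), but not in infinite dimension ([3]). If $\Phi$ is also monotone, the two have the same solutions ([7]).

Ricceri ([10], Theorem 2.2) showed that monotonicity can be dispensed with on small balls. For a $C^{1,1}$ map with $\Phi(0)\ne0$, subject to a weak lower semicontinuity condition, he found an explicit range of radii $r$ for which exactly one $x^*\in S_r$ solves both problems strictly:
$$\max\{\langle\Phi(x^*),x^*-y\rangle,\ \langle\Phi(y),x^*-y\rangle\}<0\quad\text{for all } y\in B_r\setminus\{x^*\}.\tag{1}$$
His proof obtains a saddle point of $J(x,y)=\langle\Phi(x),x-y\rangle$ from a minimax theorem of [9].

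He later removed the semicontinuity condition and shortened the argument ([11], Theorems 1 and 2). This is the simplest earlier proof that we know. It estimates the Lipschitz constant of $J'_x$, makes $J$ convex in $x$ by adding a multiple of $\|x\|^2$, and applies Fan's minimax theorem ([2]) in the weak topology. It then shows that the first component of the saddle point lies on $S_r$ and equals the second.

Here we obtain $x^*$ directly, as the fixed point of $x\mapsto-r\Phi(x)/\|\Phi(x)\|$. A single inequality, (2) below, shows both that this map is a contraction and that its fixed point satisfies (1). No minimax theorem, weak topology or differentiability is needed.

The ingredients are classical. When $\Phi$ is a gradient, iterating the above map is the full-step conditional gradient method. It was used on small balls by Polyak ([8]) and studied further by Balashov, Polyak and Tremba ([1], Section 4). Inequality (2) expresses the strong convexity of the ball, and adding two copies of it is the usual way to prove that the minimizer of a linear functional depends on the functional in a Lipschitz manner (see, for instance, [5], Lemma 11). The contraction principle is also a standard tool for coercive variational inequalities ([6]). Our contribution is to observe that these ingredients give all of (1), including the Minty inequality, for a map that need be neither monotone nor a gradient, and with the best constant.

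## 2. RESULTS

We begin with a statement about Lipschitzian maps, whose proof contains the whole argument.

**THEOREM 2.1.** - *Let $r>0$ and $\theta\ge0$. Suppose that $\Phi:B_r\to H$ is Lipschitzian with constant $\theta$ and that $\|\Phi(0)\|>3\theta r$. Then exactly one point $x^*\in S_r$ satisfies* (1).

PROOF. Put $c:=(\|\Phi(0)\|-\theta r)/(2r)$. Then $c>\theta$, and $\|\Phi(x)\|\ge 2cr>0$ for all $x\in B_r$. So we may define $T:B_r\to S_r$ by
$$T(x)=-r\,\frac{\Phi(x)}{\|\Phi(x)\|}.$$
For $x,y\in B_r$, since $\|y\|\le r=\|T(x)\|$, we have
$$\|T(x)-y\|^2\le 2\langle T(x),T(x)-y\rangle=-\frac{2r}{\|\Phi(x)\|}\,\langle\Phi(x),T(x)-y\rangle,$$
and therefore
$$\langle\Phi(x),T(x)-y\rangle\le-c\,\|T(x)-y\|^2.\tag{2}$$

Let $x,z\in B_r$. Adding the inequalities (2) for the pairs $(x,T(z))$ and $(z,T(x))$, we get
$$2c\,\|T(x)-T(z)\|^2\le\langle\Phi(z)-\Phi(x),T(x)-T(z)\rangle\le\theta\,\|x-z\|\,\|T(x)-T(z)\|.$$
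Hence $\|T(x)-T(z)\|\le\frac12\|x-z\|$. By the Banach contraction principle in the complete metric space $B_r$, the map $T$ has a fixed point $x^*$, and $x^*=T(x^*)\in S_r$.

Let $y\in B_r\setminus\{x^*\}$. For $x=x^*$, inequality (2) becomes
$$\langle\Phi(x^*),x^*-y\rangle\le-c\,\|x^*-y\|^2<0.$$
As $\|\Phi(y)-\Phi(x^*)\|\le\theta\|x^*-y\|$, it follows that
$$\langle\Phi(y),x^*-y\rangle\le(\theta-c)\,\|x^*-y\|^2<0.$$
This proves (1).

Uniqueness is seen as in [10]. If $x_0\ne x^*$ also satisfied (1), then (1) for $x_0$ would give $\langle\Phi(x_0),x_0-x^*\rangle<0$, while (1) for $x^*$ would give $\langle\Phi(x_0),x^*-x_0\rangle<0$. These are incompatible. $\triangle$

The main theorem of [10] is a special case. We state it as in [11], without the hypothesis of [10] that each function $x\mapsto\langle\Phi(x),x-y\rangle$ be weakly lower semicontinuous.

**THEOREM 2.2** (Ricceri). - *Suppose that $\rho>0$, that $\Phi:B_\rho\to H$ is of class $C^1$, and that $\Phi'$ has Lipschitz constant $\gamma$. Define*
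$$\theta:=\sup_{x\in B_\rho}\|\Phi'(x)\|_{\mathcal L(H)},\qquad M:=2(\theta+\rho\gamma),$$
$$\sigma:=\inf_{y\in B_\rho}\ \sup_{\|u\|=1}|\langle\Phi(0),u\rangle-\langle\Phi'(0)(u),y\rangle|.$$
*If $\sigma>0$ and $0<r\le\min\{\rho,\sigma/(2M)\}$, then exactly one point $x^*\in S_r$ satisfies* (1). *Here $\sigma/(2M)$ means $+\infty$ when $M=0$.*

PROOF. By the mean value inequality, $\Phi$ is Lipschitzian with constant $\theta$. Taking $y=0$ in the definition of $\sigma$ gives $\sigma\le\|\Phi(0)\|$. Since $4\theta r\le 2Mr\le\sigma$, we have $3\theta r\le\frac34\sigma<\|\Phi(0)\|$. So Theorem 2.1 applies to $\Phi$ on $B_r$. $\triangle$

The characterization in Theorem 2.3 of [10] also follows, now for all Lipschitzian maps.

**THEOREM 2.3.** - *For $\rho>0$ and a Lipschitzian map $\Phi:B_\rho\to H$, these two conditions are equivalent:*

*(i) for all sufficiently small $r>0$, exactly one point $x^*\in S_r$ satisfies* (1);

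*(ii) $\Phi(0)\ne0$.*

PROOF. If (i) holds, taking $y=0$ in (1) gives $\langle\Phi(0),x^*\rangle<0$, whence (ii). If (ii) holds and $\theta$ is a Lipschitz constant of $\Phi$, then Theorem 2.1 applies to every $r\in\,]0,\rho]$ with $3\theta r<\|\Phi(0)\|$. $\triangle$

We close by showing that the constant in Theorem 2.1 is optimal, even for affine maps of the plane.

**REMARK 2.4.** - Take $H=\mathbf R^2$, $r=1$, $1<a<3$ and
$$\Phi(s,t)=(s-a,\,-t).$$
This map has Lipschitz constant $\theta=1$, and $\|\Phi(0)\|=a\theta r$. Let $e=(1,0)$. For every $x=(s,t)\in B_1$,
$$\langle\Phi(e),x-e\rangle=(a-1)(1-s)\ge0,$$
so no point other than $e$ can satisfy (1). On the other hand, for $y=(s,t)\in S_1$ with $(a-1)/2<s<1$,
$$\langle\Phi(y),e-y\rangle=(s-a)(1-s)+t^2=(1-s)(2s+1-a)>0,$$
so $e$ does not satisfy (1) either. Thus $3$ cannot be replaced by any smaller number.
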